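# A SHARP CONDITION ON THE WEIGHTS OF THE FOUR PARAMETER PROXIMAL POINT ALGORITHM BEYOND NONEXPANSIVE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The four parameter proximal point algorithm of Boikanyo and Moroşanu combines the resolvents of a maximal monotone operator $A$ with a nonexpansive map $T$ fixing the zeros of $A$. We replace nonexpansivity by two weaker assumptions: the numerical radius of $T$, in a nonlinear sense defined here, is at most one, and $I-T$ satisfies a strict monotonicity condition relative to the fixed points of $T$. Such maps can have Lipschitz constant 2. Suppose that the weights of the anchor tend to zero and are not summable, and that the weights of $T$ stay away from 0 and 1 and have increments tending to zero. We find an explicit condition on the weights which is necessary and sufficient for strong convergence to the zero of $A$ nearest to the anchor. Here convergence is required for all $A$ having a zero, all such $T$, all proximal parameters bounded away from zero, and the usual classes of errors. If the condition fails, even the error-free algorithm can be unbounded.

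*2020 Mathematics Subject Classification.* 47J25, 47H05, 47H09, 47A12.

*Key words and phrases.* Maximal monotone operator, proximal point algorithm, numerical radius, control conditions.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $A:D(A)\subset H\to 2^H$ is a maximal monotone operator. We put $F=A^{-1}(0)$, and write $P_F$ for the projection onto $F$ when $F\neq\emptyset$. A map $T:H\to H$ has fixed point set $F(T)$ and best Lipschitz constant $\operatorname{Lip}T$. It is nonexpansive if $\operatorname{Lip}T\le1$. The resolvents $J_\beta=(I+\beta A)^{-1}$, $\beta>0$, are firmly nonexpansive:

$$\|J_\beta x-J_\beta x'\|^2\le\langle x-x',J_\beta x-J_\beta x'\rangle. \tag{1}$$

The proximal point algorithm [15] looks for a point of $F$ by iterating resolvents. Its convergence is in general only weak [8], but it becomes strong when an anchor $u$ is added with suitable weights [9, 21, 22]. Boikanyo and Moroşanu [4, 5] inserted a further map $T$. Up to a shift of indices, their algorithm is

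$$v_{n+1}=J_{\beta_n}(\alpha_nu+\lambda_nv_n+\gamma_nTv_n+e_n),\qquad n\ge0, \tag{2}$$

where $\beta_n>0$ and $\alpha_n+\lambda_n+\gamma_n=1$. The errors are usually subject to one of the conditions

$$(E1)\ \sum_{n=0}^\infty\|e_n\|<\infty,\qquad\qquad (E2)\ \lim_{n\to\infty}\frac{\|e_n\|}{\alpha_n}=0.$$

Theorem 9 of [5] gives $v_n\to P_Fu$ when $T$ is nonexpansive and $\emptyset\ne F\subset F(T)$. Besides $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\beta_n>0$, it uses two conditions linking consecutive parameters. For constant $\beta_n$, one of them reads $\gamma_{n+1}-\gamma_n=o(\alpha_n\alpha_{n+1})$.

Conditions of this kind were later removed, in [6] for algorithm (2) and by Wang and Cui [19] for the algorithm of Yao and Noor; see also [7]. One may also regard (2) as an anchored forward-backward method. The standard theorems on such methods [11, 17] take $I-T$ cocoercive, so that the forward step is again nonexpansive. Without cocoercivity one usually changes the iteration [13, 18] or lets the step sizes tend to zero.

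This suggests the following question. *Can (2) be run with a map $T$ for which the forward step is not nonexpansive? If so, does the variation of $(\gamma_n)$ matter after all, and exactly how much of it is allowed?*

Define the *numerical radius* $w(T)$ of a map $T:H\to H$ as the smallest $w\ge0$ such that

$$\sum_{i=1}^{m-1}\langle Tx_i-Tx_i',\,x_{i+1}-x_{i+1}'\rangle\le w\sum_{i=1}^m\|x_i-x_i'\|^2 \tag{3}$$

for all $m\ge2$ and all $x_i,x_i'\in H$. If there is no such $w$, put $w(T)=\infty$. For bounded linear $T$ this is the classical numerical radius of the complexification. Unlike Zarantonello's nonlinear numerical range [23], it involves chains of pairs of points. We consider maps with $w(T)\le1$ and

$$(P)\qquad \langle x-Tx,x-p\rangle>0\quad\text{whenever } p\in F(T) \text{ and } x\notin F(T).$$

Every nonexpansive map has both properties. So do some maps for which no average $(1-\theta)I+\theta T$, $0<\theta\le 1$, is even quasi-nonexpansive.

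Our standing hypothesis on the weights is

$$(H)\qquad\begin{gathered}\alpha_n,\lambda_n,\gamma_n\in(0,1),\quad \alpha_n+\lambda_n+\gamma_n=1,\quad \alpha_n\to0,\quad \textstyle\sum\alpha_n=\infty,\\ 0<\liminf\gamma_n\le\limsup\gamma_n<1,\qquad \gamma_{n+1}-\gamma_n\to0.\end{gathered}$$

Put

$$\theta_n=\frac{\gamma_n}{1-\alpha_n},\qquad \sigma_n=1-\theta_n+\theta_n^2,\qquad r_n=\frac{\sqrt{\sigma_n}-\sqrt{\theta_n}}{\sqrt{\sigma_n}+\sqrt{\theta_n}},$$

and form the moving average

$$g_0=\theta_0,\qquad g_{n+1}=r_ng_n+(1-r_n)\theta_n. \tag{4}$$

The new control condition asks for constants $\rho\in(0,1)$ and $C$ such that

$$(W)\qquad \sum_{j=m}^n\frac{(g_{j+1}-g_j)^2}{8\theta_j}\le C+\rho\sum_{j=m}^n\alpha_j\qquad\text{for all } m\le n.$$

Our main result consists of Theorems 8 and 9. Under (H), condition (W) is **necessary and sufficient** for the following statement: $v_n\to P_Fu$ whenever $w(T)\le1$, (P) holds, $\emptyset\neq F\subset F(T)$, $\liminf\beta_n>0$, and (E1) or (E2) holds. For instance, if $\alpha_n=1/(n+2)$ and $\theta_n=\frac12+a(-1)^n/\sqrt n$ for large $n$, the statement is true exactly when $a^2<3/2$.

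Theorem 12 explains the choice of the class. Condition (P) cannot be dropped. The bound $w(T)\le1$ characterizes the maps for which (2), run on any power $H^m$ with arbitrary errors and weights satisfying (H) and (W), forgets its starting point.

Some of the tools have classical origins. Lemma 2 is a nonlinear version of Ando's structure theorem [1]. Its proof uses the supremum over chains familiar from Rockafellar [14] and Willems [20]. For linear $T$ and constant weights, the link between the numerical radius and stability is a form of the circle criterion of control theory; see [10] for such methods in optimization. The subsequence argument in Theorem 8 goes back to Maingé [12].

## 2. Preliminaries

The letters $C$ and $c$ denote positive constants which may change from line to line. We write $S_\theta=(1-\theta)I+\theta T$, so that $\lambda_nI+\gamma_nT=(1-\alpha_n)S_{\theta_n}$.

**Lemma 1.** *For every map $T$ we have $w(T)\le\operatorname{Lip}T\le2w(T)$. If $T$ is bounded and linear, then $w(T)$ is the supremum of $|\langle Tz,z\rangle|$ over the unit vectors $z$ of the complexification of $H$.*

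*Proof.* The first inequality follows from the Cauchy–Schwarz inequality. For the second, take $m=2$ in (3), with $x_2-x_2'$ of length $\|x_1-x_1'\|$ in the direction of $Tx_1-Tx_1'$.

Let $T$ be linear. For $h_1,\dots,h_m\in H$ and $z(t)=\sum_j e^{ijt}h_j$ we have

$$\sum_{j=1}^{m-1}\langle Th_j,h_{j+1}\rangle=\frac1{2\pi}\int_0^{2\pi}e^{it}\langle Tz(t),z(t)\rangle\,dt.$$

By Parseval's identity, $w(T)$ is at most the stated supremum. Conversely, given $z$, choose $t$ with $e^{-it}\langle Tz,z\rangle\ge0$. Apply (3) to the real parts and to the imaginary parts of the vectors $e^{ijt}z$, and add. This gives $(m-1)|\langle Tz,z\rangle|\le m\,w(T)\|z\|^2$. Let $m\to\infty$. ∎

**Lemma 2.** *If $w(T)\le1$, there are functions $a,b:H\to[0,\infty)$ with $a(h)^2+b(h)^2=\|h\|^2$ such that, for all $x,x',h,k\in H$,*

$$\langle Tx-Tx',k\rangle\le2\,b(x-x')\,a(k),\qquad \langle h,k\rangle\le a(h)a(k)+b(h)b(k). \tag{5}$$

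*In particular, $I-T$ is monotone.*

*Proof.* By Lemma 1, $\operatorname{Lip}T\le2$. For $t>0$ put

$$\Sigma_t(h,k)=\sup_{x\in H}\frac{\langle T(x+th)-Tx,k\rangle}{t},\qquad \Sigma=\sup_{t>0}\Sigma_t.$$

Then $|\Sigma_t(h,k)|\le2\|h\|\|k\|$, and $\Sigma(-h,-k)=\Sigma(h,k)$. The function $\Sigma$ is positively homogeneous and subadditive in each variable; for subadditivity in $h$, insert the intermediate point.

Cutting a segment into pieces gives, for $0<t<s$,

$$s\,\Sigma_s(h,k)\le\lfloor s/t\rfloor\, t\,\Sigma_t(h,k)+2t\|h\|\|k\|.$$

Hence $\Sigma_t\to\Sigma$ pointwise as $t\to0$. In (3) take $x_i=x_i'+th_i$, divide by $t^2$, take the supremum over each $x_i'$, and let $t\to0$. We obtain

$$\sum_{i=1}^{m-1}\Sigma(h_i,h_{i+1})\le\sum_{i=1}^m\|h_i\|^2.$$

Consequently the function

$$V(h)=\sup\Big\{\sum_{i=0}^{m-1}\Sigma(h_i,h_{i+1})-\sum_{i=1}^m\|h_i\|^2:\ m\ge1,\ h_0=h,\ h_1,\dots,h_m\in H\Big\}$$

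satisfies $0\le V(h)\le\|h\|^2$. It is convex, and $V(sh)=s^2V(h)$ for all real $s$. Thus $b=\sqrt V$ is a seminorm. Put $a(h)=(\|h\|^2-V(h))^{1/2}$.

Chains with $h_1=k$ show that $V(h)\ge\Sigma(h,k)-\|k\|^2+V(k)$, that is, $\Sigma(h,k)\le b(h)^2+a(k)^2$. Replacing $(h,k)$ by $(sh,k/s)$ and taking the infimum over $s>0$ proves the first inequality in (5). Monotonicity of $I-T$ follows, since $2a(h)b(h)\le\|h\|^2$.

For the second inequality we may assume $\|h\|=\|k\|=1$ and $b(h)\ge b(k)$. The Hahn–Banach theorem provides $z\in H$ with $|\langle z,\cdot\rangle|\le b$ and $\langle z,h\rangle=b(h)$. Write

$$b(h)=\sin\phi_1,\quad b(k)=\sin\phi_2,\quad |\langle z,k\rangle|=\sin\phi_3,\qquad \tfrac\pi2\ge\phi_1\ge\phi_2\ge\phi_3\ge0.$$

Since $\|z\|\le1$, the form $\langle\cdot,\cdot\rangle-\langle z,\cdot\rangle\langle z,\cdot\rangle$ is positive semidefinite. Its Cauchy–Schwarz inequality yields

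$$\langle h,k\rangle\le\cos(\phi_1-\phi_3)\le\cos(\phi_1-\phi_2)=a(h)a(k)+b(h)b(k).\qquad∎$$

Lemma 2 reduces our estimates to two real variables. Let $\tau(h)=\frac{a(h)-b(h)}{a(h)+b(h)}\in[-1,1]$, with $\tau(0)=0$, and define

$$f_\theta(s,t)=\frac{1+\theta(t-s)+(1-2\theta)st}{\sqrt{(1+s^2)(1+t^2)}}=\frac{(1-\theta)(1+st)+\theta(1-s)(1+t)}{\sqrt{(1+s^2)(1+t^2)}}.$$

For $0\le\theta\le1$ this function is nonnegative on $[-1,1]^2$. Let $h=x-x'$, $s=\tau(h)$ and $t=\tau(k)$. The right-hand sides in (5) are then $\|h\|\|k\|f_1(s,t)$ and $\|h\|\|k\|f_0(s,t)$. Therefore

$$\langle S_\theta x-S_\theta x',k\rangle\le\|h\|\|k\|f_\theta(s,t)-(1-\theta)D(h,k), \tag{6}$$

where $D(h,k):=\|h\|\|k\|f_0(s,t)-\langle h,k\rangle\ge0$.

Near the origin, $f_\theta$ is governed by the quadratic form

$$Q_\theta(s,t)=\tfrac12(1-\theta)^2(t-s)^2+\theta(s^2+t^2).$$

**Lemma 3.** *Let $\theta$ range over a compact subinterval of $(0,1)$. For $Y=(s,t)\in[-1,1]^2$, and with $\log0=-\infty$, one can write*

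$$\log f_\theta(s,t)=\theta(t-s)+\chi_\theta(t)-\chi_\theta(s)-\ell_\theta(Y), \tag{7}$$

*where, uniformly in $\theta$,*

$$|\chi_\theta(s)|+|\partial_\theta\chi_\theta(s)|\le C|s|^3,\qquad \ell_\theta(Y)\ge c|Y|^2,$$

*and $\ell_\theta(Y)=Q_\theta(Y)+O(|Y|^3)$ as $Y\to0$.*

*Proof.* Put $G(s)=(1-\theta s)^2+(1-\theta)^2s^2>0$ and

$$\psi(s)=\frac14\log\frac{G(-s)}{G(s)},\qquad \chi_\theta(s)=\psi(s)-\theta s.$$

The function $\chi_\theta(s)$ is smooth in $(\theta,s)$ and odd in $s$, and its $s$-derivative vanishes at $s=0$. This gives the first bound. Define $\ell_\theta$ by (7).

The numerator of $f_\theta$ equals $(1-\theta s)(1+\theta t)+(1-\theta)^2st$, so it is at most $\sqrt{G(s)G(-t)}$. Moreover, for $|s|\le1$,

$$\sqrt{G(s)G(-s)}\le\frac{G(s)+G(-s)}2=1+s^2-2\theta(1-\theta)s^2\le(1+s^2)e^{-\theta(1-\theta)s^2}.$$

It follows that

$$\log f_\theta(s,t)\le\psi(t)-\psi(s)-\tfrac12\theta(1-\theta)|Y|^2,$$

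which is the second bound. Finally, Taylor's formula gives

$$\log f_\theta(s,t)=\theta(t-s)+(1-2\theta)st-\tfrac12\theta^2(t-s)^2-\tfrac12(s^2+t^2)+O(|Y|^3),$$

and the quadratic terms add up to $-Q_\theta(Y)$. ∎

Assume (H) from now on. Then $(\theta_n)$ lies in a compact subinterval of $(0,1)$, $\theta_{n+1}-\theta_n\to0$, and $0<r_n\le\sup_j r_j<1$.

Call a real sequence $(x_n)$ *subcritical* if there are $\rho\in(0,1)$ and $C$ with

$$\sum_{j=m}^nx_j\le C+\rho\sum_{j=m}^n\alpha_j\qquad\text{for all }m\le n.$$

Thus (W) says that $E_n:=(g_{n+1}-g_n)^2/(8\theta_n)$ is subcritical. For $q_n\ge0$, write $x_n\simeq q_n$ if $x_n=(1+o(1))q_n+U_{n+1}-U_n$ for large $n$, with $(U_n)$ bounded. In that case $(x_n)$ is subcritical if and only if $(q_n)$ is, because $\rho$ may be increased slightly.

**Lemma 4.** *There are real sequences $y_n\to0$ and $(\mu_n)$, the latter bounded, with the following properties. Put*

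$$Y_n=(y_n,y_{n+1}),\qquad q_n=Q_{\theta_n}(Y_n),\qquad \zeta_n=(\mu_n-\theta_n,\ \theta_n-\mu_{n+1}).$$

*Then*

$$\zeta_n=\nabla Q_{\theta_n}(Y_n)+o(|Y_n|), \tag{8}$$

*and (W) holds if and only if $(q_n)$ is subcritical.*

*Proof.* Let $K_n=\frac12(\sqrt{\sigma_n}+\sqrt{\theta_n})^2$ and $\nu_n=\sqrt{\sigma_n\theta_n}$. Comparing coefficients, we find

$$Q_{\theta_n}(s,t)=K_n(s-r_nt)^2+\nu_n(t^2-s^2). \tag{9}$$

The numbers $d_n=g_n-\theta_n$ satisfy

$$d_{n+1}=r_nd_n+\theta_n-\theta_{n+1}, \tag{10}$$

so $d_n\to0$. Since $g_{n+1}-g_n=-(1-r_n)d_n$,

$$E_n=\frac{(1-r_n)^2d_n^2}{8\theta_n}=\frac{(1+r_n)^2d_n^2}{8\sigma_n}=\frac{d_n^2}{4K_n}. \tag{11}$$

Define

$$y_n=\sum_{j\ge n}\Big(\prod_{i=n}^{j-1}r_i\Big)\frac{d_j}{2K_j},\qquad \mu_n=g_n-2\nu_ny_n.$$

Then $y_n\to0$ and $y_n-r_ny_{n+1}=d_n/(2K_n)$. By (9) and (4),

$$\begin{aligned}\nabla Q_{\theta_n}(Y_n)&=(d_n-2\nu_ny_n,\ -r_nd_n+2\nu_ny_{n+1}),\\ \zeta_n&=(d_n-2\nu_ny_n,\ -r_nd_n+2\nu_{n+1}y_{n+1}).\end{aligned}$$

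As $\nu_{n+1}-\nu_n\to0$, this proves (8). By (9) and (11),

$$E_n=q_n+(\nu_{n+1}-\nu_n)y_{n+1}^2+\nu_ny_n^2-\nu_{n+1}y_{n+1}^2.$$

Since $c|Y_n|^2\le q_n\le C|Y_n|^2$, we conclude that $E_n\simeq q_n$. ∎

**Lemma 5.** *There are functions $\varphi_n:[-1,1]\to\mathbb R$ with $|\varphi_n(s)|\le C|s|$ such that*

$$R_n(s,t):=\log f_{\theta_n}(s,t)+\varphi_n(s)-\varphi_{n+1}(t)$$

*satisfies, for large $n$ and uniformly on $[-1,1]^2$,*

$$R_n(s,t)\le(1+o(1))\,q_n,\qquad R_n(s,t)\le o(1)-c(s^2+t^2). \tag{12}$$

*Proof.* Take $\varphi_n(s)=\mu_ns+\chi_{\theta_n}(s)$. By (7), with $Y=(s,t)$,

$$R_n(Y)=\zeta_n\cdot Y-\ell_{\theta_n}(Y)+\chi_{\theta_n}(t)-\chi_{\theta_{n+1}}(t).$$

The last difference is $o(1)|Y|^2$ by Lemma 3. Hence, for large $n$,

$$R_n(Y)\le C|Y_n||Y|-c|Y|^2.$$

This gives the second estimate. It also shows that $R_n(Y)\le0$ unless $|Y|\le (C/c)|Y_n|$. For such $Y$, Lemma 3 and (8) yield

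$$\begin{aligned}R_n(Y)&=\nabla Q_{\theta_n}(Y_n)\cdot Y-Q_{\theta_n}(Y)+o(|Y_n|^2)\\&=q_n-Q_{\theta_n}(Y-Y_n)+o(q_n).\qquad∎\end{aligned}$$

Two known results will also be needed.

**Lemma 6** (Saejung and Yotkaew [16]). *Let $s_n\ge0$ satisfy*

$$s_{n+1}\le(1-a_n)s_n+a_nb_n+c_n,$$

*where $a_n\in(0,1)$, $\sum a_n=\infty$, $c_n\ge0$ and $\sum c_n<\infty$. Suppose that $\limsup_j b_{n_j}\le0$ for every subsequence with $\liminf_j(s_{n_j+1}-s_{n_j})\ge0$. Then $s_n\to0$.*

The case $c_n=0$ is in [16]. The general case follows on adding $\sum_{j\ge n}c_j$ to both $s_n$ and $b_n$.

**Lemma 7** (see [2]). *If $B:H\to H$ is monotone and continuous and $t\ge0$, then $A+tB$ is maximal monotone. Consequently, if $x_n\rightharpoonup x$, $z_n\in(A+tB)x_n$ and $z_n\to0$, then $0\in(A+tB)x$.*

## 3. Main results

**Theorem 8.** *Assume that $A$ is maximal monotone, $w(T)\le1$, $\beta_n>0$, and the weights satisfy (H) and (W).*

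(a) *Any two sequences $(v_n)$, $(v_n')$ generated by (2) with the same $u$ and the same, arbitrary, errors satisfy $\|v_n-v_n'\|\to0$.*

(b) *Suppose also that $T$ satisfies (P), $\emptyset\ne F\subset F(T)$, $\liminf\beta_n>0$, and (E1) or (E2) holds. Then $(v_n)$ converges strongly to $P_Fu$, for all $u,v_0\in H$.*

*Proof.* We begin with an estimate common to both parts. In (a) put $\eta_n=0$. In (b) put $p=P_Fu$, $v_n'=p$ and $\eta_n=\alpha_n(u-p)+e_n$, and note that

$$p=J_{\beta_n}(\alpha_np+\lambda_np+\gamma_nTp). \tag{13}$$

Let $h_n=v_n-v_n'$, $\tau_n=\tau(h_n)$ and $D_n=D(h_n,h_{n+1})$. In either case, (1) and (6) give

$$\|h_{n+1}\|^2+\lambda_nD_n\le(1-\alpha_n)f_{\theta_n}(\tau_n,\tau_{n+1})\|h_n\|\|h_{n+1}\|+\langle\eta_n,h_{n+1}\rangle. \tag{14}$$

Let $\kappa_n=\max\{0,\sup R_n\}$. By Lemmas 4 and 5, $(\kappa_n)$ tends to zero and is subcritical, with some constant $\rho\in(0,1)$. Define

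$$U_0=0,\qquad U_{n+1}=\max\{0,\ U_n+\kappa_n-\rho\alpha_n\}.$$

Each $U_n$ is a sum of consecutive terms $\kappa_j-\rho\alpha_j$, possibly an empty one, so $(U_n)$ is bounded. Also $U_{n+1}-U_n\to0$ and $\kappa_n+U_n-U_{n+1}\le\rho\alpha_n$. Put

$$\omega_n=\exp(-\varphi_n(\tau_n)-U_n),\qquad N_n=\omega_n\|h_n\|.$$

Then $1/M\le\omega_n\le M$ for some $M$. Multiplying (14) by $\omega_{n+1}^2$, we get

$$N_{n+1}^2+\lambda_n\omega_{n+1}^2D_n\le(1-\alpha_n)\,e^{R_n(\tau_n,\tau_{n+1})+U_n-U_{n+1}}N_nN_{n+1}+\omega_{n+1}^2\langle\eta_n,h_{n+1}\rangle. \tag{15}$$

The coefficient of $N_nN_{n+1}$ is at most $(1-\alpha_n)e^{\rho\alpha_n}\le1-\delta\alpha_n$, where $\delta=(1-\rho)/2$. Hence

$$N_{n+1}\le(1-\delta\alpha_n)N_n+M\|\eta_n\|. \tag{16}$$

This proves (a).

In case (b), estimate (16) shows that $(N_n)$, and hence $(v_n)$, is bounded. From (15) and Young's inequality,

$$N_{n+1}^2\le(1-\delta\alpha_n)N_n^2+2M^2\alpha_n\max\{0,\langle u-p,h_{n+1}\rangle\}+C\|e_n\|.$$

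We apply Lemma 6 to $s_n=N_n^2$. The last term is summable under (E1) and is $o(\alpha_n)$ under (E2). It therefore suffices to rule out a subsequence along which

$$\liminf\,(N_{n+1}^2-N_n^2)\ge0\qquad\text{and}\qquad\langle u-p,h_{n+1}\rangle\to L>0. \tag{17}$$

Suppose there is one. All limits below are taken along it. After refining it, we may assume that

$$v_{n+1}\rightharpoonup v,\qquad \gamma_n/\beta_n\to t\in[0,\infty),\qquad N_{n+1}\to N.$$

Here $N>0$, because $L>0$. By (16) and (17), $N_n\to N$ as well. Now (15) and the second estimate in (12) give

$$N^2+cD_n\le e^{-c(\tau_n^2+\tau_{n+1}^2)}N^2+o(1).$$

Thus $D_n$, $\tau_n$ and $\tau_{n+1}$ tend to zero. It follows that $\omega_{n+1}/\omega_n\to1$, so $\|h_{n+1}\|-\|h_n\|\to0$. Consequently

$$\|v_{n+1}-v_n\|^2=(\|h_{n+1}\|-\|h_n\|)^2+2\|h_n\|\|h_{n+1}\|\big(1-f_0(\tau_n,\tau_{n+1})\big)+2D_n\to0.$$

The map $B=I-T$ is monotone and Lipschitz, and (2) says that

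$$\frac{\alpha_n(u-v_n)+e_n+v_n-v_{n+1}}{\beta_n}-\frac{\gamma_n}{\beta_n}Bv_n\in Av_{n+1}.$$

Hence $(A+tB)v_{n+1}$ contains a vector tending to zero. By Lemma 7, $-tBv\in Av$.

If $t=0$, then $v\in F$. If $t>0$, monotonicity of $A$ gives $\langle Bv,v-p\rangle\le0$. Then $Bv=0$ by (P), and again $v\in F$. In both cases $L=\langle u-P_Fu,v-P_Fu\rangle\le0$, which contradicts (17). ∎

We turn to the converse. A single pair of operators serves for all sequences of weights.

**Theorem 9.** *There are bounded linear operators $A$ and $T$ on $\ell^2$ such that $A$ is maximal monotone, $w(T)\le1$, (P) holds, $F=F(T)=\{0\}$, and the following is true. For any weights satisfying (H) but not (W), there are $u,v_0\in\ell^2$ and $\beta_n>0$ with $\beta_n-\gamma_n\to0$ for which the sequence generated by (2) with $e_n=0$ is unbounded.*

*Proof.* We first work in $\mathbb R^2$, with

$$A_0(x_1,x_2)=(-x_2,x_1),\qquad T_0(x_1,x_2)=(x_1-x_2,\ x_1-x_2),\qquad u=(2,0).$$

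We have $\langle T_0h,k\rangle\le\frac12(h_1-h_2)^2+\frac12(k_1+k_2)^2$. Summing along a chain shows that $w(T_0)\le1$.

Let $S_n=(1-\theta_n)I+\theta_nT_0$. With $y_n,\mu_n,q_n$ from Lemma 4, put

$$\xi_n=\frac{(1,y_n)}{\sqrt{1+y_n^2}},\qquad \Lambda_n=\langle S_n\xi_n,\xi_{n+1}\rangle=f_{\theta_n}(y_n,y_{n+1}).$$

By Lemma 3, $\log\Lambda_n=\theta_n(y_{n+1}-y_n)-q_n+o(q_n)$. Taking the scalar product of (8) with $Y_n$ gives

$$\theta_n(y_{n+1}-y_n)+\mu_ny_n-\mu_{n+1}y_{n+1}=2q_n+o(q_n).$$

Therefore, for large $n$,

$$\log\Lambda_n=q_n'+\mu_{n+1}y_{n+1}-\mu_ny_n,\qquad q_n'=(1+o(1))q_n. \tag{18}$$

The vectors $\xi_n$ and $A_0\xi_n$ form an orthonormal basis, and $\Lambda_n\to1$. So for large $n$ we can define $\beta_{n-1}$ by

$$S_n^*\xi_{n+1}=\Lambda_n(\xi_n-\beta_{n-1}A_0\xi_n). \tag{19}$$

Since $\xi_n\to(1,0)$ and $S_n^*(1,0)=(1,-\theta_n)$, we have $\beta_{n-1}-\theta_n\to0$. Hence $\beta_n-\gamma_n\to0$.

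Fix $n_0\ge1$ such that, for $n\ge n_0$, relations (18) and (19) hold and

$$\beta_{n-1}>0,\qquad 0\le q_n'\le\log2,\qquad e^{-\mu_ny_n}\langle u,\xi_n\rangle\ge1.$$

Set $\beta_n=1$ for $n<n_0-1$. Algorithm (2) reads

$$(I+\beta_nA_0)v_{n+1}=\alpha_nu+(1-\alpha_n)S_nv_n.$$

Take the scalar product with $\xi_{n+1}$, and use $A_0^*=-A_0$, (18) and (19). The numbers

$$Z_n=e^{-\mu_ny_n}\langle v_n,\ \xi_n-\beta_{n-1}A_0\xi_n\rangle$$

then satisfy

$$Z_{n+1}\ge\alpha_n+(1-\alpha_n)e^{q_n'}Z_n,\qquad n\ge n_0. \tag{20}$$

Each step of the algorithm is an affine bijection, because $\det S_n=(1-\theta_n)^2\neq0$. We may thus choose $v_0$ so that $Z_{n_0}=1$. By (20), $Z_n\ge1$ for all $n\ge n_0$.

Suppose that $(v_n)$ is bounded, so that $Z_n\le M$ for some $M\geq1$. Then (20) gives

$$\frac{Z_{n+1}}{Z_n}\ge e^{q_n'}\Big(1-\alpha_n+\frac{\alpha_n}{2M}\Big).$$

As $\alpha_n\to0$, for large $n$ we obtain

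$$q_n'\le\log Z_{n+1}-\log Z_n+\Big(1-\frac1{3M}\Big)\alpha_n.$$

Hence $(q_n)$ is subcritical, and (W) holds by Lemma 4, contrary to the assumption. So the planar sequence is unbounded.

The map $T_0$ does not satisfy (P). To repair this, identify $\ell^2$ with $\bigoplus_{j\ge1}\mathbb R^2$ and let

$$A=\bigoplus_{j\ge1}A_0,\qquad T=\bigoplus_{j\ge1}\frac j{j+1}T_0.$$

The operator $A$ is a skew isometry, so it is maximal monotone and $F=\{0\}$. We have $w(T)\le1$, and $\langle Tx,x\rangle<\|x\|^2$ for $x\ne0$. Thus $F(T)=\{0\}$ and (P) holds.

With the same $\beta_n$, consider the bounded linear maps $L_n:(u,v_0)\mapsto v_n$ defined by (2). Restrict $L_n$ to the $j$th plane and let $j\to\infty$. This shows that $\|L_n\|$ is at least the norm of the corresponding map for $(A_0,T_0)$. Therefore $\sup_n\|L_n\|=\infty$, and the uniform boundedness principle supplies the required $(u,v_0)$. ∎

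Condition (W) can often be decided without computing $(g_n)$.

**Corollary 10.** *Assume (H). Then (W) holds if*

$$\sum_{n=0}^\infty(\gamma_{n+1}-\gamma_n)^2<\infty\qquad\text{or}\qquad\limsup_{n\to\infty}\frac{(\gamma_{n+1}-\gamma_n)^2}{\alpha_n\gamma_n}<8,$$

*and (W) fails if*

$$\liminf_{n\to\infty}\frac{(\gamma_{n+1}-\gamma_n)^2}{\alpha_n(1-\lambda_n\gamma_n)}>8.$$

*Proof.* Put $\Delta_n=\theta_{n+1}-\theta_n$. By (10) and $2|d_nd_{n+1}|\le d_n^2+d_{n+1}^2$,

$$(1-r_n)(d_{n+1}^2-r_nd_n^2)\le\Delta_n^2\le(1+r_n)(d_{n+1}^2+r_nd_n^2).$$

Divide the left member by $8\theta_n$ and the right member by $8\sigma_n$. By (11), each quotient has the form $E_n+k_n(d_{n+1}^2-d_n^2)$, with $(k_n)$ bounded and $k_n-k_{n-1}\to0$. So each is $\simeq E_n$. It follows that

$$\Big(\frac{\Delta_n^2}{8\theta_n}\Big)\text{ is subcritical}\ \Longrightarrow\ (W)\ \Longrightarrow\ \Big(\frac{\Delta_n^2}{8\sigma_n}\Big)\text{ is subcritical}.$$

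Now $\Delta_n=\gamma_{n+1}-\gamma_n+O(\alpha_n+\alpha_{n+1})$ and $\alpha_n^2=o(\alpha_n)$. Also, the ratios $\gamma_n/\theta_n$ and $(1-\lambda_n\gamma_n)/\sigma_n$ tend to 1. Using $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$ with small $\varepsilon$, we may therefore replace $\Delta_n$, $\theta_n$, $\sigma_n$ in these implications by $\gamma_{n+1}-\gamma_n$, $\gamma_n$, $1-\lambda_n\gamma_n$. The assertions follow. ∎

**Example 11.** Let $\alpha_n=1/(n+2)$ and, for large $n$,

$$\theta_n=\theta+\frac{a\cos n\phi}{\sqrt n},\qquad 0<\theta<1,\quad 0<\phi<\pi,\quad a\in\mathbb R.$$

Put $z=e^{i\phi}$ and $r=\lim r_n$. Since $r_n-r=O(n^{-1/2})$ and $\sup r_n<1$, substitution in (4) shows that

$$g_n=\theta+\frac a{\sqrt n}\operatorname{Re}\frac{(1-r)z^n}{z-r}+O(1/n).$$

We have $|z-r|^2=(1-r)^2+4r\sin^2(\phi/2)$ and $4r/(1-r)^2=(1-\theta)^2/\theta$. Hence, up to the terms of a convergent series,

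$$E_n=\frac{a^2\sin^2(\phi/2)}{4n\,[\theta+(1-\theta)^2\sin^2(\phi/2)]}.$$

So (W) holds if and only if

$$a^2<4\Big[(1-\theta)^2+\frac{\theta}{\sin^2(\phi/2)}\Big].$$

For $\phi=\pi$ the mean of $\cos^2n\phi$ is 1 instead of $\frac12$, and the condition becomes $a^2<2(1-\theta+\theta^2)$. In both cases Theorem 9 applies at the critical amplitude itself.

The last theorem concerns the hypotheses on $T$. Write $T^{(m)}$ for the map on $H^m$ which acts as $T$ in each coordinate. By (3), $w(T^{(m)})=w(T)$. Note also that (W) is automatic when $\theta_n$ is constant.

**Theorem 12.** (a) *A map $T$ has $w(T)\le1$ if and only if the conclusion of Theorem 8(a) holds for $T^{(m)}$ for every $m$, every maximal monotone operator on $H^m$, all $\beta_n>0$, and all weights satisfying (H) and (W).*

(b) *If $w(T)\le1$ and (P) fails, there is a maximal monotone $A$ on $H$ with $\emptyset\ne F\subset F(T)$ such that, for any weights, algorithm (2) with $\beta_n=\gamma_n$, $e_n=0$ and a suitable $u=v_0$ does not converge to $P_Fu$.*

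*Proof.* (a) One direction is Theorem 8(a). Suppose that $w(T)>1$. Since $\theta w(T)\le w(S_\theta)+1-\theta$, we can fix $\theta\in(0,1)$ such that $S=S_\theta$ has $w(S)>1$. Then there are $m\ge3$, points $x_i,x_i'$ $(1\le i<m)$ and $\varepsilon\in(0,1)$ with

$$(1-\varepsilon)\sum_{i=1}^{m-2}\langle Sx_i-Sx_i',x_{i+1}-x_{i+1}'\rangle\ge\sum_{i=1}^{m-1}\|x_i-x_i'\|^2>0. \tag{21}$$

Append a point $x_m=x_m'$, to be chosen below. Let $X_n,X_n'\in H^m$ have $i$th coordinates $x_{i+n}$ and $x_{i+n}'$, with indices taken modulo $m$. For $1-\varepsilon\le s\le1$ put

$$\Gamma_n(s)=s\,(S^{(m)}X_{n-1}-S^{(m)}X_{n-1}')-(X_n-X_n').$$

By (21), $\langle\Gamma_n(s),X_n-X_n'\rangle\ge0$. Consider the set of all pairs

$$(X_n',X_n')\qquad\text{and}\qquad(X_n,\ X_n'+\Gamma_n(s)).$$

Any two of them with the same $n$ satisfy the monotonicity inequality. The vectors $X_n-X_n'$ and $\Gamma_n(s)$ do not depend on $x_m$. On the other hand, for $n\not\equiv l\pmod m$, we have $\|X_n'-X_l'\|\to\infty$ as $\|x_m\|\to\infty$. So the whole set is monotone when $\|x_m\|$ is large. Let $A$ be a maximal monotone extension of it.

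Take $\beta_n=1$, $u=0$, $\theta_n=\theta$, $\alpha_n=\varepsilon/(n+1)$, and the bounded errors

$$e_n=2X_{n+1}'-(1-\alpha_n)S^{(m)}X_n'.$$

Then both $(X_n')$ and $(X_n)$ satisfy (2); for the latter use $s=1-\alpha_n$. Their distance is a positive constant.

(b) Since $B=I-T$ is monotone, there are $p\in F(T)$ and $x$ with $Bx\ne0$ and $Bx\perp x-p$. On the plane $\Pi$ spanned by $x-p$ and $Bx$, let $K$ be the skew linear map with $K(x-p)=-Bx$. Define

$$Az=K(z-p)+\Pi^\perp,\qquad z\in D(A)=p+\Pi.$$

This operator is maximal monotone, $F=\{p\}$, and $-Bx\in Ax$. With $u=v_0=x$ we get $v_n=x\ne p$ for all $n$. ∎

**Remark 13.** Suppose that $\beta_n=\gamma_n$ and that $Z=(A+I-T)^{-1}(0)$ is nonempty. Assume $w(T)\le1$, (H), (W), and (E1) or (E2). Then $v_n\to P_Zu$, without (P) and without any assumption on $F$. Indeed, (13) holds for $p=P_Zu$, and the proof of Theorem 8(b), in which now $t=1$, gives $v\in Z$.

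**Example 14.** Let $\Phi$ be a $\mu$-strongly convex function with $M$-Lipschitz gradient, and let $L$ be a bounded linear operator between Hilbert spaces. The Arrow–Hurwicz map

$$T(x,y)=(x-s\nabla\Phi(x)-sL^*y,\ y+sLx),\qquad s>0,$$

has $w(T)\le1$ provided that $s(M/2+2\|L\|^2/\mu)\le1$.

To see this, write the differences in (3) as $h_i=(\xi_i,\eta_i)$, and let $G_i$ be the corresponding differences of $\nabla\Phi$. Extend these sequences by zero. Inequality (3) with $w=1$ becomes

$$-s\sum\langle G_i,\xi_{i+1}\rangle+s\sum\langle L\xi_i,\eta_{i+1}-\eta_{i-1}\rangle\le\tfrac12\sum\|h_{i+1}-h_i\|^2.$$

By Young's inequality, the left side minus the right side is at most

$$\sum\big(-s\langle G_i,\xi_i\rangle+\tfrac12s^2\|G_i\|^2+2s^2\|L\xi_i\|^2\big).$$

This is nonpositive, since $\|G_i\|^2\le M\langle G_i,\xi_i\rangle$ and $\mu\|\xi_i\|^2\le\langle G_i,\xi_i\rangle$.

If $L\ne0$, then $I-T$ is not cocoercive. Remark 13 nevertheless applies, for any maximal monotone $A$ on the product space with $Z\neq\emptyset$.

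**Remark 15.** Lemma 2 also extends Berger's power inequality [3] to nonlinear maps. Let $w(T)\le1$ and $k=Tx-Tx'$. By (5), $\|k\|^2\le b(x-x')^2+a(k)^2$, so $b(Tx-Tx')\le b(x-x')$. Hence the first inequality in (5) holds for every iterate $T^n$, $n\geq1$. Summing it along a chain gives $w(T^n)\le1$.

**Remark 16.** The map $T$ of Theorem 9 has norm 2, and $\|S_\theta\|\ge\sqrt{1+\theta^2}$ for $0<\theta\le1$. It is thus covered by Theorem 8 but not by the results of [4, 5, 6, 11, 17].

The necessity of (W) refers to the whole class of maps $T$ and parameters $\beta_n$. A particular map may need less, and a nonexpansive one needs no condition of this kind. We have not treated weights for which $\gamma_n$ approaches 0 or 1, or for which $\gamma_{n+1}-\gamma_n\not\to0$.
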